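# Hidden Human Learning That Generalizes Across Robot Actions: A 1/4 Approximation Threshold for Random Horizons under Randomized Almost-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who watches a robot perform one action may work out how to assist with others, and the robot discovers this only by trying them. We study the partial adaptation game of Nikolaidis, Nath, Procaccia and Srinivasa when learning is hidden and spreads across actions through a known noisy-OR network. For arbitrary nonnegative payoffs and any explicitly given distribution of the number of rounds, we compute in polynomial time a policy that earns a $1/4-\varepsilon$ fraction of the optimum, for each fixed $\varepsilon>0$. Under the randomized Almost-Exponential Time Hypothesis, no larger constant is achievable for this class of games. Under the same hypothesis, we find the exact constants for two classes of success-or-failure tasks with an initially uninformed human. They are $1/e$ with discounting, and $4/9$ with a fixed horizon and a common learning probability. In both classes it suffices to repeat a single demonstration and then test what it taught.

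## 1. Introduction

People find out what a robot can do by working with it. A robot that accounts for this may accept a poor outcome now so that its teammate responds better later.

Nikolaidis et al. [1] formalized this trade-off as a repeated game with a shared payoff matrix. The robot selects a row, the human responds, and with some probability she learns the best response to that row. They gave an efficient algorithm for a robot that observes her learning. For hidden learning, their formulation has exponentially many states. They closed by asking for efficient algorithms in graphical models of adaptation, where one action changes what the human knows about others.

These two difficulties tend to arise together. Suppose that a robot clearing a table stalls while lifting a full bottle. Its teammate may conclude that she should also empty the kettle, or split a stack of plates. Every robot action then has two functions:

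- It is a *lesson*, which may change her response to many actions.
- It is a *test*, which reveals her current response to this action only.

We determine how well an efficient robot can plan in this situation when lessons act independently, with known probabilities. The main idea is to *use each round for only one function*. This restriction costs at most a factor of four, and it makes planning tractable. Under a complexity assumption, *no efficient robot can avoid that factor in the worst case*.

| Payoffs | Learning model | Horizon | Threshold |
|---|---|---|---|
| any nonnegative | any probabilities, independent initial knowledge | any listed distribution | $1/4$ |
| success or failure | any probabilities, no initial knowledge | discounted | $1/e$ |
| success or failure | any graph, one common probability, no initial knowledge | fixed | $4/9$ |

A threshold $\rho$ means two things for every fixed $\varepsilon>0$. The ratio $\rho-\varepsilon$ is achievable in polynomial time, unconditionally (Theorems 1–3). The ratio $\rho+\varepsilon$ is not, assuming randomized Almost-ETH (Theorem 4). For a fixed horizon with general payoffs, our results place the threshold between $1/4$ and $4/9$ but do not determine it.

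## 2. Relevant Work

Earlier models of an agent guiding an adaptive partner include bounded-memory mutual adaptation [2] and the leading of best-response teammates [3]. We build directly on [1], and we know of no earlier approximation guarantee for that game with hidden learning that generalizes. In assistance games [4], the human is the informed party. Ananthakrishnan et al. [5] establish a tight factor of $1-1/e$ for an online version of those games.

Tutoring systems also plan against hidden knowledge, using POMDP search [6] or information gain [7]. That work evaluates its policies empirically, whereas we seek worst-case guarantees.

The closest bandit model is that of Genalti et al. [9], who extend improving bandits [8] so that pulling an arm also improves its neighbors. They prove that exact planning is NP-hard by a reduction from clique. Their arms improve deterministically, so a planner who knows the model has nothing to test. Our lower bound also uses cliques, but starts from the gap theorem of Manurangsi [15].

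Several of our tools are borrowed. Assigning two roles at random resembles the influence-and-exploit strategies of Hartline et al. [10]. Block-adaptive policies are due to Bhalgat et al. [11]. Fu et al. [12] developed them into a general framework, whose applications also treat rare large rewards separately. That framework fixes each item's distribution in advance, while here the robot's actions create the distributions. We also use state trimming [13] and random shifting [14].

## 3. Formal Model

The robot's actions are the rows $[m]$ of a nonnegative payoff matrix. As in [1], row $j$ pays its maximum entry $R_j$ if the human has learned it, and pays $C_j\le R_j$ otherwise.

Learning follows a noisy-OR model [16] with known probabilities $\alpha_{ij}$, for $0\le i\le m$ and $j\in[m]$. Let $i_t$ be the row played in round $t$, and set $i_0=0$. After each round $s\ge0$, the human receives independent *signals*
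$$\xi_{s,j}\sim\mathrm{Bernoulli}(\alpha_{i_sj}),\qquad j\in[m].$$
Row $j$ is *learned* in round $t$ if $\xi_{s,j}=1$ for some $s<t$. Thus round $0$ describes her initial knowledge.

In round $t$ the team receives payoff $r_t$, and the robot observes only whether $i_t$ is learned. When $C_j=R_j$ this bit affects nothing, and the robot can simulate it.

Given weights $w_1\ge\dots\ge w_T\ge0$, the robot maximizes
$$\mathbb E\Big[\sum_t w_tr_t\Big].$$
One may read $w_t$ as the probability that the collaboration lasts at least $t$ rounds. We write $\mathrm{OPT}$ for the maximum over all policies with these observations.

All inputs are rational, and the weights are listed explicitly except in the discounted setting below. A *$\rho$-approximation* is a randomized algorithm that uses polynomial time per round and earns at least $\rho\cdot\mathrm{OPT}$ in expectation on every instance.

The partially observable model $\mathbf M_3$ of [1] is the case with $w_t=1$, $\alpha_{jj}=\alpha$, and all other probabilities zero.

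## 4. Approach

A task is *success-or-failure* if $C_j=0$ and $R_j\in\{0,1\}$ for all $j$. We study three settings.

$\mathbf G_1$. Payoffs, probabilities and weights are as general as in Section 3.

$\mathbf G_2$. The task is success-or-failure and $\alpha_{0j}=0$. The horizon is infinite, with $w_t=\gamma^{t-1}$ for a given $\gamma\in(0,1)$.

$\mathbf G_3$. The task is success-or-failure and $\alpha_{0j}=0$. Every $\alpha_{ij}$ is either $0$ or a common value $\alpha$, and $w_t=1$ for $t\le T$.

Our main tool is the *separated game*. Let $\lambda_{ij}=-\ln(1-\alpha_{ij})\in[0,\infty]$. The state consists of a *level* $x$, initially $0$, and a *charge* $d_j$ for each row, initially $\lambda_{0j}$. There are three kinds of move.

- **show$(i)$** pays $C_i$ and adds $\lambda_{ij}$ to $d_j$ for every $j$.
- **test$(j)$** succeeds independently with probability $1-e^{-d_j}$ and resets $d_j$ to $0$. If it succeeds and $R_j>x$, it pays $R_j$ and sets $x=R_j$. Otherwise it pays nothing.
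- **earn** pays $x$.

Equivalently, only round $0$ and the shows produce signals. A test of $j$ *covers* the signals for $j$ that no earlier test covered, and it succeeds if one of them is $1$. A policy may act as though a test reveals the covered signals, since it can sample them given the outcome.

**Lemma 1.** *Any separated policy can be executed in the original game, starting in any round, so that each move has at least the same expected payoff.*

*Proof.* We first show that the robot can behave as though playing $j$ reported all past signals for $j$. It manufactures the unreported signals as follows.

If $j$ was already seen to be learned, these signals no longer matter, and the robot draws them from their Bernoulli distributions. Otherwise no earlier observation has depended on them, and $j$ is learned exactly when one of them is $1$. The robot reports zeros if $j$ is unlearned, and otherwise draws them conditioned on not all being zero. Given the past, the reports and the payoff have the same joint distribution as under truthful reporting.

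For show$(i)$, play $i$ and disregard the observation. For test$(j)$, play $j$ and consult only the covered signals from round $0$ and from this policy's own shows. Success implies that $j$ is learned. For earn, play the row that set the level, or any row if the level is zero. The consulted signals have the distribution required by the separated game, and each move pays at least what that game specifies. ∎

## 5. Theory: General Payoffs and Horizons

### 5.1 Separating Lessons from Tests

**Lemma 2.** *Let $\pi$ be any policy for the original game, with expected payoff $\bar r_t$ in round $t$.*

*(a) There is a separated policy whose $t$-th move has expected payoff at least $\bar r_t/4$, for every $t$.*

*(b) For each integer $q\ge4$, there is a separated policy that draws a uniform residue $c$ modulo $q$ and makes one move for each round $t\not\equiv c$. The move made for round $t$, counted as zero if absent, has expected payoff at least $(1-3/q)\bar r_t/4$.*

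Part (b) frees some rounds, which the planner will need. The idea of the proof is that a learned row requires one lesson and one test, and each can be kept with probability at least one half.

*Proof.* We simulate $\pi$ and give each of its rounds a role, *teach* or *use*. Round $0$ has role teach. A row is *open* if $\pi$ has not found it learned in an earlier round.

- If $i_t$ is open, a fair coin chooses the role of round $t$.
- When $\pi$ first finds $j$ learned, the *source* of $j$ is the first $s$ with $\xi_{s,j}=1$. We *mark* $j$ if the current round has role use and the source has role teach.
- If $i_t$ is not open, round $t$ has role use exactly when $i_t$ is marked.

Let $j=i_t$. In a teach round we perform show$(j)$. In a use round we earn if $x\ge R_j$, and perform test$(j)$ otherwise. In part (b), rounds $t\equiv c$ receive roles but no moves.

To continue the simulation we must supply the signals $\xi_{s,j}$ that are *due*. These run from the previous round in which $\pi$ played $j$, or from round $0$ if there is none, through $s=t-1$. If we performed test$(j)$, we copy from it the due signals of round $0$ and of the executed shows. We draw all other due signals privately.

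No copied signal was covered earlier, because we test $j$ only when $\pi$ plays $j$, and no round contains both a show and a test. Hence, given the past, the coins and $c$, the due signals always have their correct product distribution. The simulated run is therefore distributed as a run of $\pi$, and it is independent of the coins and of $c$.

Condition on the simulated run. Marking a row requires a particular outcome of one coin, so each row is marked with probability at most $1/2$. It follows that every round has role teach with probability at least $1/2$. The role of a source is independent of the later coin tossed when its row is discovered. So every discovered row is marked with probability at least $1/4$.

Now consider round $t$, with $j=i_t$.

*Case 1: $j$ is unlearned.* Then $j$ is open. With probability $1/2$ the role is teach, and we receive $C_j$ unless the round is skipped.

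*Case 2: $j$ is learned.* Let $t'\le t$ be the round of its discovery and $s$ its source. Suppose that $j$ is marked and that none of $s,t',t$ is skipped. In round $t'$, either the level is already at least $R_j$, or we test $j$. In the latter case $\xi_{s,j}=1$ was copied from that test, so the test succeeded. Either way, the move for $t'$ pays at least $R_j$, and the level is at least $R_j$ from then on. So the move for $t$ also pays at least $R_j$.

Given the run, the roles do not depend on $c$, and each round is skipped with probability at most $1/q$. Both parts follow. ∎

### 5.2 Planning in the Separated Game

**Lemma 3.** *Fix $\varepsilon,\eta\in(0,1/2)$. Let weights $u_1\ge\dots\ge u_N\ge0$ and an integer $D\in[\eta N,N]$ be given. Let $S$ be the optimal value of the separated game with weights $u_{D+1},\dots,u_N$. In polynomial time one can compute a separated policy whose value for the weights $u_1,\dots,u_N$ is at least $(1-O(\varepsilon))S$. The implied constant is absolute.*

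In words, a small head start lets an efficient planner nearly match the best separated policy. We first reduce the policy to a decision tree of constant size. Once its tests are fixed, the tested charges are linear in the numbers of shows, so a constant number of distinct lessons suffices. Those lessons can be enumerated.

*Proof.* If $N$ is bounded in terms of $\varepsilon$ and $\eta$, backward induction finds an optimal policy, whose value is at least $S$. So assume that $N$ is large, and put $u_t=0$ for $t>N$. Logarithms are needed only to a small relative error, which is absorbed in $\varepsilon$.

*Step 1: Rounding the rewards.* Write $\lambda_i(P)=\sum_{j\in P}\lambda_{ij}$, and define
$$g(y)=\max\big\{\lambda_0(P)+N\lambda_i(P):\ i\in[m],\ |P|\le N,\ R_j>y\text{ for all }j\in P\big\}.$$
This can be computed by sorting. Let $\theta$ be the least element of $\{0,R_1,\dots,R_m\}$ with $g(\theta)\le\varepsilon$. Call row $j$ *rare* if $R_j>\theta$. In any $N$ moves, the total charge tested on rare rows is at most $\varepsilon$.

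If $\theta>0$, minimality gives a row $i$ and a set $P$ of at most $N$ rows, all with $R_j\ge\theta$, such that $\lambda_0(P)+N\lambda_i(P)>\varepsilon$. Let $k_0=\lfloor D/3\rfloor\ge\eta N/4$. Consider the policy that shows $i$ for $k_0$ rounds, tests the $\min(k_0,|P|)$ most charged rows of $P$, and then earns for $k_0$ rounds. It tests a total charge of at least $(k_0/N)^2\varepsilon$. Its value is therefore at least
$$A_0=\kappa\theta Nu_D,\qquad\text{where }\ \kappa=\tfrac{\eta}{4}\big(1-e^{-\eta^2\varepsilon/16}\big).$$
If $\theta=0$, every policy attains $A_0=0$.

Let $L$ be the least integer with $(1+\varepsilon)^{1-L}\le\varepsilon\kappa$. Round each non-rare $R_j$ down to a value $\hat R_j$ in $\{0\}\cup\{\theta(1+\varepsilon)^{-l}:0\le l<L\}$. Then
$$R_j\le(1+\varepsilon)\hat R_j+\varepsilon\kappa\theta.\tag{1}$$
Rows with the same positive rounded reward form a *class*.

*Step 2: A game with a constant number of stages.* Define the constants
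$$K=\lceil4(L+1)/\eta\rceil+L,\qquad n=(L+1)^K,\qquad z=n(L+2)+1,$$
and let $h=\lfloor D/(2L+2)\rfloor$ and $\ell=h+1+z$.

The *block game* has $K$ stages. In each stage the robot commits to at most $\ell$ moves: first shows, then tests of distinct rows, then earns. The rules in stage $k$ are as follows.

- Shows and earns have weight $u_{k\ell}$.
- Tests of non-rare rows update the level using rounded rewards, but pay nothing.
- A test of a rare row $j$ has no random outcome and leaves the level unchanged. It adds $d_jR_jW_k$ to the value, where $W_k=\sum_{t>k\ell}u_t$.

Every test resets its row's charge. Let $B$ be the optimal value when only $h+1$ moves per stage are used. We claim that
$$S\le(1+\varepsilon)B+\varepsilon A_0.\tag{2}$$

To prove this, simulate a deterministic policy $\sigma$ that attains $S$. Let $y$ be the largest rounded reward among the non-rare rows that $\sigma$ has tested successfully so far, initially $0$. Call its test of $j$ *live* if $j$ is non-rare and $\hat R_j>y$. Decide all other tests with private random numbers fixed in advance. The moves of $\sigma$ are then known up to its next live success.

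In each stage, list the next $h$ moves that $\sigma$ would make if all live tests failed. Execute the listed shows. Then test each row that has a listed live test or a listed rare test. Finally, earn once for each listed move of any other kind, and once more.

All signals needed by the listed live tests have now been revealed. Advance the simulation through the first live success, or through the whole list if there is none, and discard the rest of the list. The simulation ignores the signals of discarded shows, and it consults any other signal only when a live test of $\sigma$ covers it. So it has the correct distribution. The level in the block game is always at least $y$.

Each live success raises $y$, so at most $L$ lists are cut short. Move $t$ of $\sigma$ is therefore simulated in a stage $k\le\lceil t/h\rceil+L\le K$. For large $N$,
$$k\ell\le t+(L+1)h+K(z+1)<t+D.$$
Thus $u_{k\ell}\ge u_{t+D}$ and $W_k\ge\sum_{t'\ge t+D}u_{t'}$. We now account for the three kinds of payment to $\sigma$.

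- Each show is matched by a show of at least the same weight.
- A rare test at move $t$ succeeds with probability at most $d_j$. All payments from the level that it sets thus have expected total at most $d_jR_j\sum_{t'\ge t+D}u_{t'}$. The block policy is credited for the same charge in stage $k$ or earlier, which is worth at least as much.
- Every remaining positive payment equals some non-rare $R_j$ with $\hat R_j\le y$ after that move. It is matched by its own earn in stage $k$, with the extra earn serving a live success.

By (1), the last kind loses a factor $1+\varepsilon$ and an additive total of at most $\varepsilon\kappa\theta Nu_D=\varepsilon A_0$. This proves (2).

*Step 3: Few distinct lessons suffice.* In the block game, the moves determine the charges, and test outcomes matter only through the level. So $B$ is attained by a decision tree whose nodes are the sequences of earlier levels. There are at most $n$ nodes. Each node $\nu$ has $L+2$ *statistics*:

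- the total charge $\Lambda_{\nu l}$ that it tests in each class $l$;
- the sum $J_\nu$ of $d_jR_j$ over its rare tests;
- the sum $\Gamma_\nu$ of $C_i$ over its shows.

Say that class $l$ *fires* at $\nu$ if one of its tests there succeeds. Firings are independent, with probabilities $p_{\nu l}=1-e^{-\Lambda_{\nu l}}$. The value of the tree is determined by $p$, $J$, $\Gamma$ and the numbers of earns.

Fix the tests of this optimal tree. Each statistic is then a nonnegative constant plus a linear function of the show counts, with coefficients in $[0,\infty]$. For one node, record the contribution of its shows to every statistic in the tree, together with its number of shows. This vector has at most $z$ coordinates.

For each infinite coordinate, retain one show that makes it infinite. On the finite coordinates, apply Carathéodory's theorem for cones. It expresses the same vector as a nonnegative combination of the rows shown at this node, using no more rows than there are finite coordinates. Round the coefficients up to integers.

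The node now shows at most $z$ distinct rows and makes at most $h+1+z=\ell$ moves, and no statistic has decreased. Doing this at every node gives the *sparse tree*.

*Step 4: Finding a good tree.* Let $\beta=\varepsilon/(2K+1)$. Enumerate, for all nodes, the number of earns and at most $z$ shown rows with their multiplicities. There are polynomially many choices.

Given such a choice, each row has at most $2^n$ options for the set of nodes at which it is tested. Its contributions to $\Lambda$, to $J$ and to the numbers of tests do not depend on the options of other rows, and contributions add.

Process the rows one at a time, maintaining a list of partial assignments. Place the statistics on a geometric grid of ratio $1-\beta/m$, with separate cells for $0$ and $\infty$. Keep one assignment for each combination of cells and exact test counts. Positive finite statistics have polynomially bounded logarithms, so the list has polynomial size. At the end, discard trees that exceed $\ell$ moves at some node.

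By induction over the rows, some surviving tree has the same move counts as the sparse tree, with each statistic at least $(1-\beta/m)^m\ge1-\beta$ times as large. By concavity, its firing probabilities satisfy $p'\ge(1-\beta)p$, where $p$ refers to the original optimal tree.

A larger firing probability might send the policy into a worse subtree. We therefore also enumerate target probabilities $\tilde p_{\nu l}\le p'_{\nu l}$, and heed each firing with probability $\tilde p_{\nu l}/p'_{\nu l}$. The tree is navigated and evaluated using the heeded level, which is at most the true level. Each target is either zero or a power of $1-\beta$ no smaller than $(1-\beta)^2\alpha_{\min}$, where $\alpha_{\min}$ is the least positive $\alpha_{ij}$. Since every positive $p_{\nu l}$ is at least $\alpha_{\min}$, one choice satisfies $(1-\beta)^2p\le\tilde p\le p$.

The probability of any sequence of levels is a product of at most $K$ firing probabilities and some complements of firing probabilities. Under this choice the complements do not decrease, and all payments are nonnegative. So the best candidate has value at least $(1-\beta)^{2K+1}B\ge(1-\varepsilon)B$.

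*Step 5: Returning to the separated game.* Run that candidate until round $N$, padding each stage to $\ell$ rounds with earns. If a rare test succeeds, earn in all remaining rounds.

Fix the non-rare outcomes and the private coins. They determine a path of the tree, and the rare tests in its first $N$ rounds have total charge at most $\varepsilon$. Stages that end after round $N$ contribute nothing to the block value. Each show and earn of the other stages is executed with probability at least $e^{-\varepsilon}$. A rare test of charge $d$ is the first rare test to succeed with probability at least
$$e^{-(\varepsilon-d)}(1-e^{-d})\ge e^{-\varepsilon}d.$$
If it tests row $j$ in stage $k$, it then yields at least $R_jW_k$.

This policy thus has a computable lower bound $A_1\ge e^{-\varepsilon}(1-\varepsilon)B$ on its value. Return it if $A_1\ge A_0$, and return the policy of Step 1 otherwise. By (2), $S\le(1+O(\varepsilon))\max(A_0,A_1)$. ∎

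### 5.3 Design of the Algorithm

The optimal payoff may be spread over many time scales. We cut time into segments of geometrically growing length and start afresh in each.

> **Algorithm 1: Planning with hidden generalization**
>
> 1. Set $q=\max(4,\lceil1/\varepsilon\rceil)$ and $Q=2q$. Draw $a$ uniformly from $\{0,\dots,q-1\}$, and let $b_k=Q^{a+kq}$ for $k\ge0$.
> 2. Play the first $\min(b_0,T)$ rounds optimally for their own weights, by backward induction.
> 3. For each $k$ with $b=b_k<T$, let $b'=\min(b_{k+1},T)$.
>    - If $b'\le Qb$, play arbitrarily in rounds $(b,b']$.
>    - Otherwise apply Lemma 3 with $N=b'-b$, $u_t=w_{b+t}$, $D=b$ and $\eta=Q^{-q}$. Execute the resulting policy in rounds $(b,b']$ using Lemma 1.

**Theorem 1.** *For every fixed $\varepsilon>0$, setting $\mathbf G_1$ has a polynomial-time $(1/4-\varepsilon)$-approximation.*

*Proof.* Since $b_0$ is bounded by a constant, Algorithm 1 runs in polynomial time. Let $\bar r_t$ be the expected payoffs of an optimal policy. The initial segment earns at least the sum of $w_t\bar r_t$ over its rounds.

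Consider a segment with $b'>Qb$, and take the policy of Lemma 2(b). For $t\in(Qb,b']$, at least $\lfloor t/q\rfloor\ge2b$ of the first $t$ rounds are skipped. So the move made for round $t$ has index $t'\le t-2b\le N-D$. In the game that defines $S$, its weight is $u_{D+t'}=w_{2b+t'}\ge w_t$. Hence
$$S\ge\frac{1-3/q}{4}\sum_{Qb<t\le b'}w_t\bar r_t,$$
and the segment earns at least $(1-O(\varepsilon))S$.

The only rounds not accounted for lie in the intervals $(b_k,Qb_k]$. Each round lies in one of these with probability at most $1/q$. Summing gives expected value at least $(1/4-O(\varepsilon))\mathrm{OPT}$, and we rescale $\varepsilon$. ∎

## 6. Theory: Success-or-Failure Tasks

In $\mathbf G_2$ and $\mathbf G_3$ a much simpler policy suffices. Set $\alpha_{ij}=0$ whenever $R_j=0$, which changes no payoff.

The *one-lesson policy* with parameters $(i,n)$ plays row $i$ for $n$ rounds. It then plays the rows $j$ once each, in decreasing order of $\alpha_{ij}$, and continues arbitrarily. As soon as any row pays $1$, it keeps playing that row.

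Let $\tau$ be the first round that pays $1$. Repeating the successful row is always optimal. So it suffices to compare against deterministic sequences $i_1,i_2,\dots$ that are followed until round $\tau$.

### 6.1 Discounted Horizon

Let $o_{ij}=\alpha_{ij}/(1-\alpha_{ij})$, and let $o_{i,(1)}\ge o_{i,(2)}\ge\cdots$ be these odds in sorted order, padded with zeros. Define the index
$$I_i=\sum_{k\ge1}\gamma^{k-1}o_{i,(k)}.$$

**Theorem 2.** *In $\mathbf G_2$, the one-lesson policy with a row of largest index and $n=\lfloor1/(1-\gamma)\rfloor$ earns at least $\mathrm{OPT}/e$.*

*Proof.* Put $\delta=1-\gamma$ and $I=\max_iI_i$. The value of a policy is proportional to $V=\mathbb E[\gamma^{\tau-2}]$, and $V\le1$ because $\tau\ge2$.

We have $1/(n+1)<\delta\le1/n$, and $n\delta(1-\delta)^{n-1}$ increases with $\delta$ on this interval. Therefore
$$n\delta\gamma^{n-1}\ge\Big(\frac n{n+1}\Big)^n>\frac1e.\tag{3}$$
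If $I=\infty$, our policy succeeds by round $n+1$, so $V\ge\gamma^{n-1}>1/e$. Assume from now on that $I<\infty$.

*Upper bound.* Fix a sequence, and let $F_t=\Pr[\tau>t]$. Say that a round $s$ with $1\le s<t$ is *due at $t$* if $i_t$ is not played strictly between $s$ and $t$. Then
$$F_t=F_{t-1}\prod_{s\text{ due at }t}(1-\alpha_{i_si_t}).$$
Split the event $\tau=t$ according to the first due round $s$ with $\xi_{s,i_t}=1$. For $s<t-1$, the corresponding probability is at most $F_{t-1}\alpha_{i_si_t}\le F_{s+1}o_{i_si_t}$. For $s=t-1$, it equals $F_{s+1}o_{i_si_t}$. The rounds at which a given $s$ is due play distinct rows, so
$$V\le\sum_{s\ge1}\gamma^{s-1}F_{s+1}\sum_{t:\,s\text{ due at }t}\gamma^{t-s-1}o_{i_si_t}\le I\sum_{s\ge1}\gamma^{s-1}F_{s+1}=\frac{I(1-V)}{\delta}.$$
Thus every policy has $V\le I/(I+\delta)$.

*Lower bound.* Write $o_k=o_{i,(k)}$ for the chosen row. The $n$ lessons teach none of the first $k$ listed rows with probability $f_k=\prod_{l\le k}(1+o_l)^{-n}$. So our policy has $V\ge\gamma^{n-1}Z$, where
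$$Z=\sum_{k\ge1}\gamma^{k-1}(f_{k-1}-f_k)=1-\mathbb E[f_X],\qquad\Pr[X=k]=\delta\gamma^{k-1}.$$
We have $f_{k-1}-f_k\ge nf_ko_k$, and both $f_k$ and $o_k$ are nonincreasing. Chebyshev's association inequality gives
$$Z\ge\frac n\delta\,\mathbb E[f_Xo_X]\ge\frac n\delta\,\mathbb E[f_X]\,\mathbb E[o_X]=nI(1-Z).$$
Since $n\delta\le1$, it follows that
$$V\ge\gamma^{n-1}\frac{nI}{1+nI}\ge n\delta\gamma^{n-1}\frac{I}{I+\delta}.$$
Now apply (3). ∎

### 6.2 Fixed Horizon

**Theorem 3.** *In $\mathbf G_3$ with $T\ge3$, let $i$ maximize $|\{j:\alpha_{ij}>0\}|$, and let $n=\lfloor T/3\rfloor$. The one-lesson policy $(i,n)$ earns at least $\frac49\big(\frac n{n+1}\big)^3\mathrm{OPT}$. Solving bounded horizons exactly therefore gives a $(4/9-\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

*Proof.* By continuity we may assume $\alpha<1$. Let $\Delta$ be the maximum in the statement, and define
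$$g(y)=-\ln(1-\alpha)\min(y,\Delta),\qquad\bar g(t)=\int_0^tg,\qquad\varphi(y)=1-e^{-y}.$$

By round $t$, any sequence has examined at most $\min(t-s,\Delta)$ signals of round $s$ that could equal $1$. So $\Pr[\tau\le t]\le\varphi(\bar g(t))$. Moreover, $\varphi(\bar g(ct))\le c^2\varphi(\bar g(t))$ for $c\ge1$. Hence
$$\mathrm{OPT}\le\int_0^{3n+3}\varphi(\bar g)\le\Big(\frac{n+1}n\Big)^3\int_0^{3n}\varphi(\bar g).\tag{4}$$
Our policy has $\Pr[\tau\le n+k]\ge\varphi(ng(k))$, so it earns at least $\int_0^{2n}\varphi(ng)$.

We first compare the mean $\mu$ of $ng$ on $[0,2n]$ with the mean $\mu'$ of $\bar g$ on $[0,3n]$. We have
$$\mu=n\,\mathbb E[g(X)],\qquad\mu'=\tfrac{3n}2\,\mathbb E[g(Y)],$$
where $X$ is uniform on $[0,2n]$ and $Y$ has density $\frac2{3n}(1-\frac y{3n})$ on $[0,3n]$. Both variables have mean $n$, and the density of $X$ is the larger one exactly on $(3n/4,2n)$. Subtract from the concave function $g$ the line that agrees with it at these two endpoints. The difference is nonnegative inside the interval and nonpositive outside. So $\mathbb E[g(X)]\ge\mathbb E[g(Y)]$, that is, $\mu\ge\frac23\mu'$.

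Next, let $\psi(v)=\int_0^1\varphi(2vy)\,dy$. This function is increasing and concave, with $\psi(0)=0$. Suppose that $f$ is continuous and nondecreasing on $[0,1]$, with $f(0)=0$ and mean $v$. We claim that $\int_0^1\varphi(f)\ge\psi(v)$ if $f$ is concave, which is a case of Favard's inequality [17], and that the reverse holds if $f$ is convex.

Indeed, $f(y)-2vy$ has integral zero and changes sign at most once. It goes from positive to negative if $f$ is concave, and the other way if $f$ is convex. The slope of $\varphi$ between $f(y)$ and $2vy$ is nonincreasing in $y$. Integrating the product of this slope and $f(y)-2vy$ proves the claim.

Apply the claim, after rescaling time, to the concave function $ng$ and the convex function $\bar g$:
$$\int_0^{2n}\varphi(ng)\ge2n\,\psi(\mu)\ge\frac{4n}3\psi(\mu')\ge\frac49\int_0^{3n}\varphi(\bar g).$$
Together with (4), this proves the theorem. ∎

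## 7. Theory: Limits of Efficient Planning

*Randomized Almost-ETH* states that, for every $c>0$, no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $O(2^{n^{1-c}})$.

Manurangsi [15, Theorem 1] proves the following under the deterministic form of this hypothesis. For each $c\in(0,1)$, no polynomial-time algorithm, given an $m$-vertex graph and an integer $k\le m$, distinguishes these two cases:

- The graph contains a $k$-clique.
- Every $k$ vertices span at most $2^{-(\log_2 m)^{1-c}}\binom k2$ edges.

We rely on the October 2026 revision of [15], which reports that the stronger hypothesis of the 2017 version, ETH, has been refuted. The reduction is deterministic, so the randomized hypothesis rules out randomized distinguishers.

Bounded values of $k$ can be handled by exhaustive search. We may therefore assume that $k$ is large, and that the edge density in the second case is at most $\zeta^2$, for any constant $\zeta>0$ we choose.

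Given the graph and a constant $\beta\in(0,1)$, build a game with one row per vertex, $C_j=0$, $R_j=1$ and no initial knowledge. Set $\alpha_{ij}=\alpha=\beta/k^2$ if $i=j$ or $i$ and $j$ are adjacent, and $\alpha_{ij}=0$ otherwise.

**Lemma 4.** *(a) If the graph has a $k$-clique, some policy has $\mathbb E[r_t]\ge(1-\beta)\alpha\binom t2$ for all $t\le k$.*

*(b) Suppose that $k\ge1/\zeta$ and every $k$ vertices span at most $\zeta^2\binom k2$ edges. Then for each deterministic policy there is a nondecreasing sequence with $0\le x_t\le t$ such that*
$$\mathbb E[r_t]\le\alpha\Big(\sum_{s\le t}x_s-\frac{x_t^2}2+3\zeta k^2\Big)\qquad\text{for all }t\le k.$$

Inside a clique, every round is both a useful lesson and a fresh test. In the sparse case, only a few of the rows played are useful lessons. The robot must then divide its time between repeating those rows and testing others.

*Proof.* (a) Play the clique's vertices in turn, and stay on a row once it succeeds. By round $t$ this examines $M=\binom t2$ signals, and $1-(1-\alpha)^M\ge\alpha M(1-\alpha M)\ge(1-\beta)\alpha M$.

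(b) Let $i_1,\dots,i_k$ be the rows played while every round fails, and let $P$ be their set. Count the pairs $(s,j)$ such that $\alpha_{i_sj}>0$ and $j$ is played in a round in $(s,t]$. By the union bound, $\mathbb E[r_t]\le\Pr[\tau\le t]$ is at most $\alpha$ times this count.

Call a row of $P$ *heavy* if it has at least $\zeta k$ neighbors in $P$, and *light* otherwise. The degrees within $P$ sum to at most $\zeta^2k^2$, so at most $\zeta k$ rows are heavy. There are at most $k(\zeta k+1)\le2\zeta k^2$ pairs with $i_s$ light, and at most $\zeta k^2$ pairs with $j$ heavy.

Let $x_t$ be the number of rounds up to $t$ that play a heavy row. Each remaining pair gives a distinct pair consisting of a heavy round and a later light round. The number of those is
$$\sum_{s\le t:\ i_s\text{ light}}x_s=\sum_{s\le t}x_s-\frac{x_t(x_t+1)}2.\qquad∎$$

**Theorem 4.** *Assume randomized Almost-ETH, and fix $\varepsilon>0$. There is no polynomial-time approximation with ratio $1/4+\varepsilon$ in $\mathbf G_1$, ratio $1/e+\varepsilon$ in $\mathbf G_2$, or ratio $4/9+\varepsilon$ in $\mathbf G_3$.*

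*Proof.* Fix a positive integer $A$ and a nonincreasing Lipschitz function $\omega:[0,A]\to(0,1]$. Use weights $w_t=\omega(At/k)+o(1)$ for $t\le k$, where the error vanishes uniformly as $k\to\infty$.

Measure $t$ and $x_t$ in units of $k/A$, and value in units of $\alpha(k/A)^3$. Sum the bounds of Lemma 4 against the weights, and exchange the order of summation in part (b). Over the first $k$ rounds, the clique case allows value at least $(1-\beta)V_{\rm yes}-o(1)$. In the sparse case every policy, randomized or not, has value at most $V_{\rm no}+O(A^3\zeta)+o(1)$. Here
$$V_{\rm yes}=\int_0^A\omega(y)\frac{y^2}2\,dy,\qquad V_{\rm no}=\sup_x\int_0^A\Big(\Omega(y)x(y)-\omega(y)\frac{x(y)^2}2\Big)dy,$$
where $\Omega(y)=\int_y^A\omega$, and the supremum is over nondecreasing functions with $0\le x(y)\le y$.

*Case 1: $\mathbf G_1$.* Take $T=k$ and $\omega(y)=(1+y)^{-3}$. Then $\Omega(y)\le\frac12(1+y)^{-2}$, so the integrand of $V_{\rm no}$ is at most
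$$\frac{\Omega^2}{2\omega}\le\frac1{8(1+y)}.$$
Thus $V_{\rm no}\le\frac18\ln(1+A)$, while $V_{\rm yes}\ge\frac12\ln(1+A)-1$. The ratio of these bounds tends to $1/4$ as $A$ grows.

*Case 2: $\mathbf G_2$.* Take $\gamma=1-A/k$, so that $\omega(y)=e^{-y}$ and $\Omega\le\omega$. The integrand is at most $e^{-y}(x-x^2/2)$, which is largest at $x=\min(y,1)$. Hence
$$V_{\rm no}\le\int_0^1e^{-y}\Big(y-\frac{y^2}2\Big)dy+\int_1^\infty\frac{e^{-y}}2\,dy=\frac1e,$$
while $V_{\rm yes}\to1$ as $A$ grows. Every policy has $\mathbb E[r_t]\le\alpha t^2/2$. So the rounds after $k$ contribute at most $\int_A^\infty e^{-y}y^2/2\,dy+o(1)$, which is negligible for large $A$.

*Case 3: $\mathbf G_3$.* Take $T=k$, $A=1$ and $\omega=1$. Then $V_{\rm yes}=1/6$, and the integrand of $V_{\rm no}$ is $(1-y)x-x^2/2$.

On $[0,1/3]$ it is largest at $x=y$, so this interval contributes at most $1/27$. On $[1/3,1]$, the inequality $x^2/2\ge x/3-1/18$ bounds it by $(2/3-y)x+1/18$. The first term has nonpositive integral because $x$ is nondecreasing, so this interval also contributes at most $1/27$. Thus $V_{\rm no}/V_{\rm yes}\le4/9$.

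In each case, choose $A$ first and then take $\beta$ and $\zeta$ small. An algorithm that exceeds the threshold by $\varepsilon$ then earns more over the first $k$ rounds in the clique case than any policy can in the sparse case. The difference is a positive constant number of units.

One unit equals $\beta k/A^3$, and the weighted payoff of these rounds lies in $[0,k]$. So a constant number of simulated games distinguishes the two cases with bounded error, contradicting the hypothesis. ∎

## 8. Discussion

**Where the hardness comes from.** In $\mathbf G_2$ and $\mathbf G_3$, it takes both hidden learning and generalization. If learning is observed, it is optimal to repeat the row most likely to teach some rewarding row, and then to switch to a row it taught. If learning does not generalize, it is optimal to repeat the rewarding row with the largest $\alpha_{jj}$.

**The cost of separation.** The factor four in Lemma 2 is optimal without any complexity assumption. In the game built from the complete graph, every deterministic separated policy obeys the bound of Lemma 4(b) with $\zeta=0$, where $x_t$ counts its shows. Case 1 of Theorem 4 then gives a ratio tending to $1/4$.

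**Scope of the results.** The hard instances have many actions and very slow learning, so particular tasks may be much easier. The exponent in the running time of Algorithm 1 grows rapidly with $1/\varepsilon$, whereas the one-lesson policies require only sorting. All results assume known probabilities and independent signals, and we have not tested these assumptions with users.

## 9. Conclusion

We studied partial adaptation when the human's learning is hidden and generalizes through a noisy-OR network. Separating lessons from tests gives a polynomial-time $(1/4-\varepsilon)$-approximation for all nonnegative payoffs and listed horizon distributions. Under randomized Almost-ETH, this constant is optimal for that class. Under the same hypothesis, repeating one lesson gives the optimal constants $1/e$ and $4/9$ in the success-or-failure settings $\mathbf G_2$ and $\mathbf G_3$.

The exact threshold for general payoffs remains open when the horizon is fixed or discounted. Correlated learning is also open. There a test of one row carries information about others, and our separation argument no longer applies.
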